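# ON THE RATE OF VISCOSITY ITERATIONS FOR HALF-AVERAGED MAPPINGS UNDER A RANGE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [5], Colao estimated the error of viscosity iterations for a quasi-nonexpansive mapping $T$ in a $q$-uniformly smooth space, assuming that the limit solves the associated variational inequality on the whole range of $T$. Since $q\le2$, his estimate is never better than $n^{-1/2}$. We keep this range condition and the harmonic weights, and ask what happens when $T=(I+S)/2$. In $L^p$ the estimate then holds with $q=\min\{p,3\}$ if $S$ is quasi-nonexpansive, and with $q=p$ if the domain is the whole space and $S$ is nonexpansive. For $p\ne2$, both results are optimal in $\ell^p$ and in $L^p(0,1)$. For quasi-nonexpansive $S$, Hilbert spaces are the only smooth spaces in which a rate better than $n^{-2/3}$ can be guaranteed.

**Key Words and Phrases:** Viscosity approximation, Halpern iteration, averaged mapping, rate of convergence, characterization of Hilbert spaces.

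**2020 Mathematics Subject Classification:** 47J26, 47H09, 46B20, 46C15.

## 1. Introduction

The viscosity method of Moudafi [9], extended to Banach spaces by Xu [12], selects a fixed point of a mapping $T$ with the help of a contraction $f$:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n. \tag{1.1}$$

Constant $f$ gives Halpern's iteration. For nonexpansive $T$ and suitable weights, the residual $\|x_n-Tx_n\|$ is $O(1/n)$ [10, 7]. Estimates for the distance to the limit need a further hypothesis. One possibility is an error bound, as in [2]. Another is the range condition in the following result.

**Theorem 1.1** (Colao [5]). *Let $C$ be a closed convex subset of a $q$-uniformly smooth space, $1<q\le2$. Let $T:C\to C$ be quasi-nonexpansive, let $f:C\to C$ be a $\kappa$-contraction, and let $\tilde x\in Fix(T)$ satisfy*

$$\langle f(\tilde x)-\tilde x,\ j(y-\tilde x)\rangle\le0\qquad\forall y\in T(C). \tag{1.2}$$

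*If $\alpha_n=1/n$, then $\|x_n-\tilde x\|=O(\omega_q(n))$, where*

$$\omega_q(n):=n^{\kappa-1}\Big(\sum_{k=1}^nk^{-\kappa q}\Big)^{1/q}\asymp\begin{cases}n^{-(1-1/q)}&\text{if }\kappa<1/q,\\ n^{-(1-1/q)}(\log n)^{1/q}&\text{if }\kappa=1/q,\\ n^{-(1-\kappa)}&\text{if }\kappa>1/q.\end{cases}$$

The function $\omega_q$ makes sense for $q>2$, but no space of dimension at least two is $q$-uniformly smooth for such $q$. On the other hand, quasi-nonexpansive mappings are usually iterated in averaged form (see [8]). We therefore ask whether the rates $\omega_q$ with $q>2$ occur when the mapping in Theorem 1.1 is averaged.

Let $T=(1-\theta)I+\theta S$ satisfy (1.2). For $\theta>1/2$ nothing is gained, even in the Euclidean plane (Remark 3.6). For $\theta=1/2$ and quasi-nonexpansive $S$, an elementary argument gives the rate $n^{\kappa-1}$ in Hilbert spaces. We show that in every other smooth space one cannot do better than $\omega_3$, and that the exact rate in $L^p(0,1)$, $p\neq2$, is $\omega_{\min\{p,3\}}$.

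Our main result, Theorem 3.3, removes the barrier $q=3$ when $C$ is all of $L^p$ and $S$ is nonexpansive: the rate is then $\omega_p$. Thus, for $p>3$ and small $\kappa$, the method distinguishes nonexpansive from quasi-nonexpansive mappings. The proof evaluates $S$ at auxiliary points off the orbit and adds the resulting inequalities with nonnegative weights. Such weighted sums are familiar from worst-case analysis in Hilbert spaces [6, 7].

## 2. Preliminaries

### 2.1. Smooth spaces and Lebesgue spaces

All Banach spaces are real and smooth, and $j$ is the normalized duality mapping. We put $j_q(x)=\|x\|^{q-2}j(x)$, so that $qj_q$ is the Gâteaux derivative of $\|\cdot\|^q$. The space is $q$-uniformly convex (see [11]) if, for some $c>0$ and all $y,h$,

$$\tfrac12\big(\|y+h\|^q+\|y-h\|^q\big)\ge\|y\|^q+c\|h\|^q .$$

Throughout, $1<p<\infty$ and $\varphi(a)=|a|^p$. In a subspace of $L^p(\mu)$, the numbers $\langle u,j(y)\rangle$ and $\int u\,\varphi'(y)\,d\mu$ have the same sign. The letters $c$ and $M$ denote positive constants, which may change from line to line.

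Our inequalities in $L^p$ come from the following lemma.

**Lemma 2.1.** *Let $0<k\le p$. Let $G(a,b,z)$ be continuous on $\mathbb R\times\mathbb R\times\mathbb R^m$ and smooth near $(1,0,0)$, with $G(\tau a,\tau b,\tau z)=|\tau|^pG(a,b,z)$ for all real $\tau$. Suppose that*

1. *$G(a,0,z)<0$ whenever $z\ne0$, and the Hessian of $G(1,0,\cdot)$ at $0$ is negative definite;*
2. *$G(1,b,0)=O(|b|^k)$ and $\nabla_zG(1,b,0)=O(|b|^{k/2})$ as $b\to0$.*

*Then $G(a,b,z)\le M(|a|+|b|)^{p-k}|b|^k$ everywhere.*

*Proof.* By homogeneity and compactness, it suffices to find a constant that works near each point of the unit sphere. This is clear if $b\ne0$. If $b=0$ and $z\ne0$, then $G$ is negative nearby. Near $(\pm1,0,0)$ we may rescale to $a=1$, and Taylor's formula in $z$ gives

$$G(1,b,z)\le M|b|^k+M|b|^{k/2}|z|-c|z|^2\le M'|b|^k.\qquad\square$$

It is classical that Birkhoff orthogonality implies isosceles orthogonality only in inner product spaces (see [1]). We need a quantitative version at a single point.

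**Lemma 2.2.** *If $X$ is not a Hilbert space, there are $e,u\in X$ and $c>0$ such that $\|e\|=1$, $\langle u,j(e)\rangle=0$ and*

$$\|e+tu\|-\|e-tu\|\ge ct^3,\qquad 0\le t\le1.$$

*Proof.* Let $a,b$ violate the parallelogram law. They are linearly independent, and the $C^1$ function $N(s)=\|a+sb\|^2$ is not a polynomial of degree at most two. Hence $N'$ is not affine. Replacing $b$ by $-b$ if necessary, we may assume that $N'$ is not concave.

For small $\gamma>0$, the graph of $N'(s)-3\gamma s^2$ then passes strictly below one of its chords. The difference between this function and the chord has an interior minimum. Translate that point to $s=0$ and rescale so that $e:=a$ has norm one. For some $\beta\in\mathbb R$ and $\gamma>0$ we obtain

$$N'(s)\ge2\lambda+2\beta s+3\gamma s^2\quad\text{near }0,\qquad\lambda:=\langle b,j(e)\rangle .$$

Put $u=b-\lambda e$, so that $\|e+tu\|^2=(1-\lambda t)^2N\big(t/(1-\lambda t)\big)$. Integrating the last inequality shows that

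$$\|e+tu\|^2-\Big(1+(\beta-\lambda^2)t^2+\frac{\gamma t^3}{1-\lambda t}\Big)$$

is nonnegative for small $t>0$ and nonpositive for small $t<0$. Therefore $\|e+tu\|^2-\|e-tu\|^2\ge2\gamma t^3$ for small $t>0$. Divide by the sum of the two norms and replace $u$ by a small positive multiple. $\square$

### 2.2. Half-averaged maps and iterations

A mapping $S:C\to X$ is quasi-nonexpansive if it has a fixed point and $\|Sx-z\|\le\|x-z\|$ for all $x\in C$ and $z\in Fix(S)$. We work under the following hypothesis.

**(H)** $C\subset X$ is closed and convex, $f:C\to C$ is a $\kappa$-contraction with $0\le\kappa<1$, and $T:C\to C$ is such that $S:=2T-I$ is quasi-nonexpansive. The point $\tilde x\in Fix(T)$ satisfies (1.2). The sequence $\{x_n\}$ is given by (1.1) with $x_1\in C$ and $\alpha_n=1/(n+1)$.

The weights $1/n$ reduce to these by a shift of the index. Averaging parameters $0<\theta<1/2$ are also covered, since $(1-\theta)I+\theta S_0=(I+S)/2$ with $S=(1-2\theta)I+2\theta S_0$.

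In the proofs we translate so that $\tilde x=0$, and put $u=f(0)$. Then

$$\|Sx\|\le\|x\|,\qquad\langle u,j(Tx)\rangle\le0\qquad\forall x\in C, \tag{2.1}$$

$$(n+1)x_{n+1}=f(x_n)+nTx_n. \tag{2.2}$$

The next two lemmas play the role of Chung's lemma in [5].

**Lemma 2.3.** *Assume* (H), *let $q>1$, and let $\Psi=\|\cdot\|^q+\Psi_1$. Suppose that either $\Psi_1=0$, or $q\ge2$, $\Psi_1(0)=0$ and*

$$|\Psi_1(y)-\Psi_1(y')|\le M\|y-y'\|(1+\|y\|+\|y'\|)^{q-2}\qquad\forall y,y'\in X.$$

*If $\Psi(nTx)\le\Psi(nx-u)+M$ for all $x\in C$ and $n\ge1$, then $\|x_n\|=O(\omega_q(n))$.*

*Proof.* Put $w_n=nx_n-u$, $y_n=nTx_n$ and $r_n=1+n\|x_n\|$. Then $\|y_n\|\le r_n$, and (2.2) gives $\|w_{n+1}-y_n\|\le\kappa r_n/n$. By the mean value theorem,

$$\Psi(w_{n+1})\le\Psi(y_n)+\frac{q\kappa}n r_n^q+M\Big(\frac{r_n^q}{n^2}+\frac{r_n^{q-1}}n\Big).$$

Since $|\Psi(w_n)-r_n^q|\le Mr_n^{q-1}$, there is $A\ge0$ such that $U_n:=\Psi(w_n)+A\ge r_n^q/2$ for all $n$. Also $r_n^{q-1}/n\le1+r_n^qn^{-q/(q-1)}$. Hence, for some $\varepsilon>0$,

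$$U_{n+1}\le\Big(1+\frac{q\kappa}n+\frac M{n^{1+\varepsilon}}\Big)U_n+M .$$

Iterating gives $U_n\le Mn^{q\kappa}\sum_{k\le n}k^{-q\kappa}$, and the claim follows. $\square$

**Lemma 2.4.** *Let $q>1$ and $g(R)\asymp R^{1-q}$ on $[1,\infty)$. If $R_1=1$ and $R_{n+1}=(1+\kappa/n)R_n+g(R_n)$, then $R_n/n\asymp\omega_q(n)$.*

*Proof.* Let $\pi_n=\prod_{k<n}(1+\kappa/k)\asymp n^\kappa$ and $\rho_n=R_n/\pi_n\ge1$. Then $\rho_{n+1}-\rho_n\asymp\rho_n^{1-q}n^{-\kappa q}$. In particular $\rho_{n+1}\asymp\rho_n$, so $\rho_{n+1}^q-\rho_n^q\asymp n^{-\kappa q}$. It remains to sum. $\square$

## 3. Main results

We begin with quasi-nonexpansive $S$. Part (a) below is a direct consequence of the usual description of half-averaged mappings in Hilbert spaces [3], and is included for comparison.

**Theorem 3.1.** *Assume* (H).

(a) *If $X$ is a Hilbert space, then $\|x_n-\tilde x\|=O(n^{\kappa-1})$.*

(b) *If $X$ is a closed subspace of $L^p(\mu)$, then $\|x_n-\tilde x\|=O(\omega_q(n))$ with $q=\min\{p,3\}$.*

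(c) *If $2<q\le3$, $X$ is $q$-uniformly convex and*

$$\|j_q(y+h)+j_q(y-h)-2j_q(y)\|\le M\|h\|^{q-1}\qquad\forall y,h\in X,$$

*then $\|x_n-\tilde x\|=O(\omega_q(n))$.*

*Proof.* Fix $x\in C$ and $n\ge1$. Put $y=nTx$, $w=nx-u$ and $h=w-y$. Then $nx=y+u+h$ and $nSx=y-u-h$, so (2.1) becomes

$$\|y-u-h\|\le\|y+u+h\|,\qquad\langle u,j(y)\rangle\le0. \tag{3.1}$$

(a) Here (3.1) gives $\langle y,h\rangle\ge0$, whence $\|y\|\le\|w\|$. For $w_n=nx_n-u$, it follows from (2.2) that

$$\|w_{n+1}\|+\|u\|\le(1+\kappa/n)(\|w_n\|+\|u\|).$$

Thus $\|w_n\|=O(n^\kappa)$.

(b) For real $a,b,z$ let

$$G(a,b,z)=\varphi(a)-\varphi(a+z)+\tfrac12\big[\varphi(a+b+z)-\varphi(a-b-z)\big]-b\varphi'(a).$$

We have $G(a,0,z)=\varphi(a)-\frac12[\varphi(a+z)+\varphi(a-z)]$, $G(1,b,0)=O(|b|^3)$ and $\partial_zG(1,b,0)=O(b^2)$. So Lemma 2.1 applies with $k=q$. By (3.1) and Hölder's inequality,

$$\|y\|^p-\|w\|^p\le\int G(y,u,h)\,d\mu\le M(\|y\|+\|u\|)^{p-q}\|u\|^q .$$

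If $\|y\|>\max\{\|w\|,\|u\|\}$, division by $\|y\|^{p-q}$ yields

$$\|y\|^q\le\|w\|^q+M\|u\|^q. \tag{3.2}$$

Otherwise (3.2) is obvious. Now apply Lemma 2.3 with $\Psi_1=0$.

(c) For $b\in X$ let

$$\Gamma(b)=\|y\|^q-\|y+h\|^q+\tfrac12\big[\|y+b+h\|^q-\|y-b-h\|^q\big]-q\langle b,j_q(y)\rangle .$$

The hypotheses give $\Gamma(0)\le-c\|h\|^q$ and $\|\Gamma'(b)\|\le M\|b+h\|^{q-1}$. By (3.1),

$$\|y\|^q-\|w\|^q\le\Gamma(u)\le-c\|h\|^q+M\|u\|(\|u\|+\|h\|)^{q-1}.$$

Young's inequality gives (3.2) again. $\square$

Part (c) applies with $q=3$ to every finite-dimensional space whose unit sphere is of class $C^3$ and positively curved. More smoothness does not help.

**Theorem 3.2.** *Let $X$ be a smooth Banach space which is not a Hilbert space, and let $0\le\kappa<1$. There are data satisfying* (H), *with $C=X$, $T$ continuous and $Fix(T)=\{\tilde x\}$, such that $\|x_n-\tilde x\|\ge c\,\omega_3(n)$ for all $n$.*

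*Proof.* Take $e,u,c$ from Lemma 2.2, and $R_n$ from Lemma 2.4 with $g(R)=c/(4R^2)$. Put

$$x_n=\frac{R_ne+u}n,\qquad y_n=\frac{R_n+g(R_n)}n\,e,\qquad f(x)=u+\kappa\langle x,j(e)\rangle e .$$

Lemma 2.2 with $t=1/R_n$ gives

$$n\|2y_n-x_n\|\le\|R_ne-u\|+\frac c{2R_n^2}<\|R_ne+u\|=n\|x_n\| .$$

The points $x_n$ are distinct, lie off the line $\mathbb Re$, and tend to $0$. Choose pairwise disjoint closed balls $B_n$ centred at $x_n$, which miss $\mathbb Re$ and on which $\|2y_n-x\|<\|x\|$. Choose continuous functions $\chi_n:X\to[0,1]$ supported in $B_n$ with $\chi_n(x_n)=1$, and set $Tx=\sum_n\chi_n(x)y_n$.

On $B_n$, the vector $Sx$ is a convex combination of $2y_n-x$ and $-x$. Outside the balls, $Sx=-x$. Hence $\|Sx\|\le\|x\|$ and $\|Tx\|\le\|x\|$ everywhere. The sum is locally finite away from $0$, so $T$ is continuous. Its range lies in $\mathbb Re$, where $T$ vanishes. Thus $Fix(T)=\{0\}$, $S$ is quasi-nonexpansive and (1.2) holds. Finally, $\{x_n\}$ satisfies (2.2) and $\|x_n\|\ge R_n/n\asymp\omega_3(n)$. $\square$

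We now turn to nonexpansive $S$.

**Theorem 3.3.** *Assume* (H) *with $C=X=L^p(\mu)$, and suppose that $S$ is nonexpansive. Then $\|x_n-\tilde x\|=O(\omega_p(n))$.*

*Proof.* By Theorem 3.1(b) we may assume $p>3$. The obstruction in that proof consists of the terms of odd degree $3,5,\dots$ in $\varphi(1+b)-\varphi(1-b)$. We shall cancel those whose degree lies in

$$D=\{k\text{ odd}:3\le k<p\}.$$

*Step 1. Auxiliary inequalities.* Let $0<|\varepsilon|<1/2$, $x\in\mathbb R$ and $\xi=(\xi_1,\xi_2)\in\mathbb R^2$. Let $\gamma_1$ be the piecewise affine function on $[0,1]$ with values $0,\xi_1,x$ at the nodes $0,\frac12,1$. Define $\gamma_2$ in the same way, with the additional node $\frac12+\varepsilon$ and value $\xi_2$ there. Put

$$P_\varepsilon(x,\xi)=\frac1{|\varepsilon|}\int_0^1\varphi(\gamma_1')\,dt+\int_0^1\varphi(\gamma_2')\,dt,\qquad\lambda_\varepsilon=\big(\tfrac12,\tfrac12+\varepsilon\big).$$

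By Jensen's inequality, $P_\varepsilon(x,\cdot)$ has the minimum value $(1+1/|\varepsilon|)\varphi(x)$, attained only at $\xi=x\lambda_\varepsilon$. Its Hessian there is positive definite when $x\neq0$. For $s,\eta\in\mathbb R$ and $\sigma\in\mathbb R^2$ define

$$L_\varepsilon(x,s,\eta;\xi,\sigma)=P_\varepsilon(x,\xi)-P_\varepsilon(s,\sigma)-\eta\,\varphi'(\xi_2+\sigma_2).$$

The function $P_\varepsilon$ is a positive combination of $p$-th powers of distances between the points $0,\xi_1,\xi_2,x$. Since $S$ is nonexpansive, $S0=0$ and (2.1) holds on all of $X$, we have

$$\int L_\varepsilon\big(x,Sx,\delta u;(\xi_1,\xi_2),(S\xi_1,S\xi_2)\big)\,d\mu\ge0\qquad\forall x,\xi_1,\xi_2\in X,\ \delta\ge0. \tag{3.3}$$

We return to real variables. For $(x,s,\eta)$ near $(1,1,0)$, the implicit function theorem gives a unique critical point $(\xi,\sigma)$ of $L_\varepsilon$ near $(\lambda_\varepsilon,\lambda_\varepsilon)$. It depends smoothly on $(x,s,\eta)$ and equals $(x\lambda_\varepsilon,s\lambda_\varepsilon)$ when $\eta=0$. Let $N_\varepsilon(x,s,\eta)$ be the critical value. Interchanging $(x,\xi)$ with $(s,\sigma)$ and reversing the sign of $\eta$ changes the sign of $L_\varepsilon$. By uniqueness,

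$$N_\varepsilon(s,x,-\eta)=-N_\varepsilon(x,s,\eta). \tag{3.4}$$

*Step 2. Signs of the Taylor coefficients.* Let $c_k(\varepsilon)$ be the coefficient of $\eta^k$ in $N_\varepsilon(1,1,\eta)$. We claim that, for small $\varepsilon_0>0$,

$$c_k(\varepsilon_0)\,c_k(-\varepsilon_0)<0\qquad\forall k\in D. \tag{3.5}$$

Take $x=s=1$. Write $\xi=(\frac12+\varepsilon U,\frac12+\varepsilon(U+V))$, and write $\sigma$ likewise in terms of $U',V'$. Put $d(v)=\varphi(v)-1-p(v-1)$, so that $\int_0^1\varphi(\gamma_i')=1+\int_0^1d(\gamma_i')$.

The slopes of $\gamma_1$ are $1\pm2\varepsilon U$. The slope of $\gamma_2$ is $V$ on an interval of length $|\varepsilon|$ and $1+O(\varepsilon)$ elsewhere. Moreover, $d$ vanishes to second order at $1$. Hence, near $\eta=U=U'=0$ and $V=V'=1$, the function $(L_\varepsilon+p\eta)/|\varepsilon|$ extends smoothly to $\varepsilon=0$ from either side. Its limit as $\varepsilon\to0^\pm$ is

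$$2p(p-1)(U^2-U'^2)+d(V)-d(V')\mp p(p-1)\eta\,(U+V+U'+V').$$

The critical point of this limit is nondegenerate. The contributions of $U$ and $U'$ to the critical value cancel. Put $p'=p/(p-1)$. Since $\min_V(\varphi(V)-p\beta V)=-(p-1)\beta^{p'}$ for $\beta>0$, the critical value is

$$\pm(p-1)\Big[\big(1-(p-1)\eta\big)^{p'}-\big(1+(p-1)\eta\big)^{p'}\Big].$$

The implicit function theorem, with $\varepsilon$ as an additional parameter, now gives

$$\lim_{\varepsilon\to0^\pm}\frac{c_k(\varepsilon)}{|\varepsilon|}=\mp2(p-1)^{k+1}\binom{p'}k,\qquad k\in D .$$

These limits are nonzero because $1<p'<2$. This proves (3.5).

*Step 3. Cancellation.* Consider the vectors $(c_k(\varepsilon)\delta^k)_{k\in D}\in\mathbb R^D$ with $\varepsilon=\pm\varepsilon_0$ and $\delta>0$. Every nonzero vector of $\mathbb R^D$ has a positive scalar product with one of them: choose the sign of $\varepsilon$ according to its first nonzero coordinate, and take $\delta$ small. By compactness of the unit sphere, finitely many of them, with parameters $(\varepsilon_i,\delta_i)$, have a convex hull containing a ball about $0$. All sufficiently small perturbations of these vectors have the same property, with half the radius.

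For $K\ge1$ put

$$E_0(b)=\varphi(1+b)-\varphi(1-b),\qquad E_i(b)=N_{\varepsilon_i}(1+b,1-b,K\delta_ib).$$

These functions are smooth near $0$, and they are odd by (3.4). For $k\in D$, the coefficient of $t^k$ in $E_i(t/K)$ tends to $c_k(\varepsilon_i)\delta_i^k$ as $K\to\infty$. The corresponding coefficient in $E_0(t/K)$ is $O(K^{-3})$. So, for large $K$, there are $\theta_i\ge0$ with $\sum\theta_i=O(K^{-3})$ such that $E=E_0+\sum\theta_iE_i$ has no terms of degree $k\in D$.

Since $E_i'(0)=O(K)$, we have $E'(0)=2p+O(K^{-2})$. Fixing a large $K$, we obtain

$$E(b)=E'(0)\,b+O(|b|^p),\qquad E'(0)>0. \tag{3.6}$$

Discard the indices with $\theta_i=0$ and number the others $1,\dots,m$.

*Step 4. A Lyapunov function.* Let $\Theta=1+\sum\theta_i(1+1/|\varepsilon_i|)$ and $\lambda=(\lambda_{\varepsilon_1},\dots,\lambda_{\varepsilon_m})$. For $\xi=(\xi^i)$ and $\sigma=(\sigma^i)$ in $(\mathbb R^2)^m$ define

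$$\mathcal L(x,s,b;\xi,\sigma)=\frac1{2\Theta}\Big[\varphi(x)-\varphi(s)+\sum_i\theta_iL_{\varepsilon_i}(x,s,K\delta_ib;\xi^i,\sigma^i)-\frac{E'(0)}p\,b\,\varphi'\Big(\frac{x+s}2\Big)\Big].$$

By (2.1), (3.3) and $E'(0)>0$,

$$\int\mathcal L(x,Sx,u;\xi,S\xi)\,d\mu\ge0\qquad\forall x\in X,\ \xi\in X^{2m}, \tag{3.7}$$

where $S$ acts on each coordinate of $\xi$.

For $x=1+b+h$ and $s=1-b-h$ with $(b,h)$ small, write the critical point of $\mathcal L$ supplied by Step 1 as $(x\lambda+A(b,h),\,s\lambda+B(b,h))$. The functions $A,B$ are smooth and vanish for $b=0$. After multiplying them by a cutoff equal to $1$ near the origin, we may regard them as smooth compactly supported functions on $\mathbb R^2$.

Let $F(b,h)$ be the critical value. By (3.4) it is odd in $(b,h)$. By (3.6) and the choice of $\Theta$,

$$F(b,0)=O(|b|^p),\qquad F(0,h)=\tfrac12[\varphi(1+h)-\varphi(1-h)].$$

Hence $\partial_hF(b,0)$ is even in $b$, and its Taylor coefficients $H_l$ satisfy $H_0=p$. Define

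$$\psi(a,b)=\sum_{l\text{ even},\ 0\le l<p/2}\frac{H_l}{p-l}\,|a|^{p-l}b^l .$$

Then $\psi(a,0)=\varphi(a)$ and

$$\partial_hF(b,0)-\partial_a\psi(1,b)=O(|b|^{p/2}). \tag{3.8}$$

For arbitrary real $a,b,h$, put $x=a+b+h$, $s=a-b-h$ and

$$\Xi(a,b,h)=x\lambda+aA(b/a,h/a),\qquad\Sigma(a,b,h)=s\lambda+aB(b/a,h/a),$$

where the last terms are read as $0$ when $a=0$. These maps are continuous and commute with multiplication by real scalars. For $z\in(\mathbb R^2)^m$ let

$$G(a,b,h,z)=\psi(a,b)-\psi(a+h,b)+\mathcal L(x,s,b;\Xi,\Sigma+z).$$

We check the hypotheses of Lemma 2.1 with $k=p$ and last variable $(h,z)$. Continuity, homogeneity and local smoothness hold by construction. For $b=0$,

$$G=\varphi(a)-\frac{\varphi(a+h)+\varphi(a-h)}2-\sum_i\frac{\theta_i}{2\Theta}\Big[P_{\varepsilon_i}(s,s\lambda_{\varepsilon_i}+z^i)-P_{\varepsilon_i}(s,s\lambda_{\varepsilon_i})\Big].$$

By Step 1 this is negative unless $(h,z)=0$. For $a=1$ and small $(h,z)$, it is at most $-c(h^2+|z|^2)$. Next, at $(1,b,0,0)$ we have $G=F(b,0)=O(|b|^p)$, $\nabla_zG=0$ by criticality, and $\partial_hG=O(|b|^{p/2})$ by (3.8). Therefore

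$$G(a,b,h,z)\le M|b|^p, \tag{3.9}$$

where $M$ and $\psi$ depend only on $p$.

Now let $x\in X$, $y=Tx$ and $h=x-u-y$, so that $x=y+u+h$ and $Sx=y-u-h$. Define pointwise $\xi=\Xi(y,u,h)\in X^{2m}$, and put $z=S\xi-\Sigma(y,u,h)$. Integrating (3.9) at $(y,u,h,z)$ and using (3.7), we get

$$\Psi(Tx)\le\Psi(x-u)+M\|u\|^p,\qquad\Psi(y):=\int\psi(y,u)\,d\mu .$$

The same argument applies to the mapping $nS(\cdot/n)$. Hence $\Psi(nTx)\le\Psi(nx-u)+M\|u\|^p$ for all $x$ and $n$.

Finally, $\Psi-\|\cdot\|^p$ is a linear combination of the functions $y\mapsto\int|y|^{p-l}u^l\,d\mu$ with $2\le l<p/2$. By Hölder's inequality it satisfies the condition on $\Psi_1$ in Lemma 2.3 with $q=p$. That lemma completes the proof. $\square$

The exponent $p$ cannot be increased.

**Theorem 3.4.** *Let $p\ne2$ and $0\le\kappa<1$, and let $X$ be $\ell^p_3$, $\ell^p$ or $L^p(0,1)$. There are data satisfying* (H), *with $C=X$ and $S$ nonexpansive, such that $\|x_n-\tilde x\|\ge c\,\omega_p(n)$ for all $n$.*

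*Proof.* Write $\ell_3^p=\ell_2^p\oplus_p\mathbb R$. Let $\eta=(\eta_1,\eta_2)$ be a functional of norm one on $\ell^p_2$ with distinct positive entries. It attains its norm at the unit vector $v=(\eta_1^{1/(p-1)},\eta_2^{1/(p-1)})$. Let $u$ be the multiple of $(\eta_1^{p-1},\eta_2^{p-1})$ with $\eta(u)=1$. For $y\in\ell_2^p$, the sum $\sum u_i\varphi'(y_i)$ is a positive multiple of $\varphi'(\eta_1y_1)+\varphi'(\eta_2y_2)$. So $\langle u,j(y)\rangle$ has the sign of $\eta(y)$.

Since $p\ne2$, we have $u\ne v$. As $\eta(2u-v)=1$, strict convexity gives $\|2u-v\|>1$. Choose $\nu>1$ such that $w=2u-\nu v$ satisfies $\|w\|>\nu$. Choose a functional $\zeta$ with $\|\zeta\|<1$ and $\zeta(w)=\nu$, and then $\delta>0$ with $\|\zeta\|^p+(2\delta)^p\le1$. Put

$$S_0x=-\max\{\eta(x),\zeta(x)\}\,v,\qquad m(x)=\delta\max\{\zeta(x)-\eta(x),0\}.$$

The map $(S_0,m):\ell_2^p\to\ell_3^p$ is continuous. On each of two complementary half-planes it agrees with a linear map of norm at most one, so it is nonexpansive. Therefore

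$$S(x,R)=\Big(S_0x,\ \big(|R|^p+m(x)^p\big)^{1/p}\Big)$$

is nonexpansive and fixes $0$. Let $T=(I+S)/2$ and $f(x,R)=(u,\kappa R)$. Since $\eta(x+S_0x)\le0$, condition (1.2) holds with $\tilde x=0$.

We have $\eta(w)=2-\nu<\nu=\zeta(w)$. Hence $(w+S_0w)/2=w-u$ and $m(w)>0$. Starting from $x_1=(w,1)$, positive homogeneity and (2.2) give $nx_n=(w,R_n)$, where $R_n$ is as in Lemma 2.4 with

$$g(R)=\tfrac12\Big(\big(R^p+m(w)^p\big)^{1/p}-R\Big)\asymp R^{1-p}.$$

This proves the result for $\ell^p_3$.

The other two spaces are isometric to $\ell^p(\ell^p_3)$ and $L^p((0,1);\ell^p_3)$. There we let $S$ act pointwise, and multiply $u$ and $x_1$ by the indicator of a set of measure one. $\square$

Taking $\kappa=0$ in the four theorems gives the following description of Halpern's iteration.

**Corollary 3.5.** *Let $\beta$ be the largest number such that $\|x_n-\tilde x\|=O(n^{-\beta})$ for all data satisfying* (H) *with constant $f$, in the class indicated below. Its values are:*

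| Space | $S$ quasi-nonexpansive | $S$ nonexpansive, $C=X$ |
|---|---|---|
| Nonzero Hilbert space | $1$ | $1$ |
| $\ell^p$ or $L^p(0,1)$, $1<p\le3$, $p\ne2$ | $1-1/p$ | $1-1/p$ |
| $\ell^p$ or $L^p(0,1)$, $p>3$ | $2/3$ | $1-1/p$ |

*Moreover, a smooth Banach space is a Hilbert space if and only if $\|x_n-\tilde x\|=o(n^{-2/3})$ for all data satisfying* (H) *with constant $f$.*

*Proof.* Only the optimality of the first row remains. For $S=-I$ and $f\equiv u\neq0$, we have $x_n=u/n$ for $n\ge2$. $\square$

**Remark 3.6.** The averaging parameter $1/2$ is critical. Let $1/2<\theta\le1$, $\tau=(1-\theta)/\theta$ and $1<q\le2$. On $\ell_2^q$ the mapping

$$S(s,R)=\Big(-\tau s,\ \big(|R|^q+(1-\tau^q)|s|^q\big)^{1/q}\Big)$$

is nonexpansive, and $T=(1-\theta)I+\theta S$ has first coordinate zero. So (1.2) holds for $\tilde x=0$ and $f(s,R)=(1,\kappa R)$. For $x_1=(1,1)$ and $\alpha_n=1/(n+1)$, Lemma 2.4 gives $\|x_n\|\asymp\omega_q(n)$, which is the rate of Theorem 1.1.

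**Remark 3.7.** In Hilbert spaces, half-averaged nonexpansive mappings coincide with the firmly nonexpansive mappings of Bruck [4]. In any smooth space, a firmly nonexpansive mapping fixing $0$ satisfies $\langle x-Tx,j(Tx)\rangle\ge0$. Under (1.2), the proof of Theorem 3.1(a) then applies unchanged. The dependence on the geometry found above is therefore specific to half-averaging.

**Remark 3.8.** Theorem 3.3 uses $C=X$ to evaluate $S$ at the auxiliary points. For $p>3$ and nonexpansive $S$ on an arbitrary closed convex subset of $L^p$, we obtain only the rate $\omega_3$ of Theorem 3.1. We do not know whether $\omega_p$ remains valid in that case.
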